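# Critical Feedback SNR and Sum-Capacity Gain of the Weak Gaussian Interference Channel with Noisy Output Feedback at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the feedback quality at which noisy channel-output feedback starts to increase the sum-capacity of the two-user Gaussian interference channel is determined asymptotically, for weak interference and high SNR. The size of the increase is also determined. In the symmetric channel, let $\sigma^2$ be the feedback noise variance relative to the forward noise variance. Assume that $\mathrm{SNR}\cdot\mathrm{INR}/(1+\mathrm{INR})^4\to\infty$ and $\sigma/\mathrm{INR}\to x>0$. For $x<1$, the increase in nats is asymptotic to $(1-x)^2\,\mathrm{INR}^2$ if $\mathrm{INR}\to0$, and to $(1/x-1)^2/\mathrm{INR}$ if $\mathrm{INR}\to\infty$. For $x>1$, it is eventually exactly zero in both cases. The critical feedback SNR in these limits is therefore asymptotic to $\mathrm{SNR}/\mathrm{INR}^2$. For large INR, this is lower by a factor INR than the linear deterministic model predicts. Asymmetric channels, finite-SNR bounds, and the Nash region are also treated.

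## I. Introduction

The two-user Gaussian interference channel (GIC) describes two links that disturb each other in the presence of Gaussian noise. When a central entity configures both links, the object of interest is the capacity region. It is known to within a constant gap without feedback [2], with perfect output feedback [3], and with noisy output feedback [4], [5]. When each link configures itself, the object of interest is the $\eta$-Nash equilibrium ($\eta$-NE) region. It is studied for the same three cases in [6], [7], and by Quintero, Perlaza, Gorce, and Poor [1], respectively.

A question common to both scenarios is how good a feedback link must be in order to be useful [8]. The existing answer comes from the linear deterministic model. In a symmetric channel with very weak interference, that model predicts a larger sum-capacity exactly when the feedback SNR exceeds $\mathrm{SNR}/\mathrm{INR}$ [4]. A constant-gap result cannot test this prediction, because it cannot separate a small gain from no gain.

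Without feedback, treating interference as noise achieves the sum-capacity when the interference is weak enough [9]–[11], under conditions recently enlarged in [12]. Outer bounds that depend on the feedback noise appear in [13] and, for related channels, in [14]. The usefulness of noisy feedback is settled in two neighboring models. It always helps in the Gaussian multiple access channel [15], and it has an exactly known threshold in the Gaussian broadcast channel [16].

This paper locates the threshold for the sum-capacity of the GIC with weak interference at high SNR. The threshold is found asymptotically for small and for large INR, together with the leading term of the gain beyond it. For symmetric channels with intermediate INR, it is found to within an absolute constant factor.

The converse rests on an entropy power inequality with side information (Lemma 2). Its closest relative is Courtade's inequality [17], in which the side information depends on the two summands only through their sum. Lemma 2 allows arbitrary side information, so it can be applied symbol by symbol inside a feedback loop.

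## II. Gaussian Interference Channels with Noisy Channel-Output Feedback

The channel is that of [1]. Throughout, $\{i,j\}=\{1,2\}$ and rates are in nats. Let $\mathsf S_i=\overrightarrow{\mathrm{SNR}}_i>0$, $\mathsf I_i=\mathrm{INR}_{ij}>0$, and $\mathsf N_i=1+\mathsf I_i$. At channel use $t$, receiver $i$ observes

$$Y_{i,t}=\sqrt{\mathsf S_i}\,X_{i,t}+U_{i,t},\qquad U_{i,t}=\sqrt{\mathsf I_i}\,X_{j,t}+Z_{i,t}.$$

After a fixed positive delay, transmitter $i$ observes $\overleftarrow h_{ii}Y_{i,t}+\overleftarrow Z_{i,t}$. All noises are independent standard Gaussian variables. Since transmitter $i$ knows its own input, its observation is equivalent to

$$V_{i,t}=U_{i,t}+F_{i,t},\qquad F_{i,t}\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i=1/\overleftarrow h_{ii}.$$

The value $\sigma_i=\infty$ means that link $i$ has no feedback. The feedback SNR of [1] is

$$\overleftarrow{\mathrm{SNR}}_i=\frac{(\sqrt{\mathsf S_i}+\sqrt{\mathsf I_i})^2+1}{\sigma_i^2}.\tag{1}$$

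A *configuration* of pair $i$ consists of a block-length $n_i$, a message set $\mathcal W_i$, an encoder, and a decoder. Its rate is $R_i=n_i^{-1}\ln|\mathcal W_i|$. Each input is a function of a uniform message, the past feedback in the block, and an arbitrary random variable $\Omega_i$ known only to pair $i$. The expected average power in each block is at most one, whatever the other pair does. As in [6], a configuration is repeated in consecutive blocks with fresh messages and randomness, so both rates refer to the same time axis.

**Definition 1 (Sum-Capacity Gain).** A rate pair is achievable if configurations with at least these rates can have arbitrarily small error probabilities in every block. Let $C_\Sigma$ be the supremum of $R_1+R_2$ over achievable pairs. The gain is

$$\Delta=C_\Sigma-L_1-L_2,\qquad L_i=\tfrac12\ln(1+\mathsf S_i/\mathsf N_i).$$

Treating interference as noise gives $\Delta\ge0$. A transmitter can degrade its own feedback, so $\Delta$ is non-increasing in each $\sigma_i$.

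The regime of interest is described by

$$\mathsf I=\max(\mathsf I_1,\mathsf I_2),\qquad \delta=\left(\frac{(1+\mathsf I)^4}{\mathsf I\,\min(\mathsf S_1,\mathsf S_2)}\right)^{1/2}.$$

In a symmetric channel, small $\delta$ means $\mathrm{SNR}^{-1}\ll\mathrm{INR}\ll\mathrm{SNR}^{1/3}$. For $\delta\le1/20$, the sum-capacity without feedback is $L_1+L_2$ (see Theorem 3), so $\Delta$ is exactly the gain due to feedback.

## III. Game Formulation

The players are the two pairs, and their actions are their configurations. The utility of pair $i$ is $R_i$ if its error probability is below $\epsilon_0$ in every block, and zero otherwise.

**Definition 2 ($\eta$-NE Region).** Two configurations form an $\eta$-NE if no unilateral change raises a player's utility by more than $\eta$. The region $\mathcal N_\eta$ is the closure of the set of rate pairs that, for every sufficiently small $\epsilon_0$, are the utilities of some $\eta$-NE.

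## IV. Main Results

### A. Sum-Capacity Gain

**Theorem 1.** *Consider a sequence of channels with $\delta\to0$.*

*(a) Suppose that $\mathsf I\to0$, that $\mathsf I_1/\mathsf I_2$ stays bounded away from $0$ and $\infty$, and that $\sigma_i/\sqrt{\mathsf I_1\mathsf I_2}\to x_i\in(0,\infty]$. Then*

$$\Delta=\frac{\mathsf I_1\mathsf I_2}{2}\left(\sum_{i=1}^2\big((1-x_i)^+\big)^2+o(1)\right).$$

*(b) Suppose that $\mathsf I_1,\mathsf I_2\to\infty$ and $\sigma_i/\mathsf I_i\to x_i\in(0,\infty]$. Then*

$$\Delta=\sum_{i=1}^2\frac{\big((1/x_i-1)^+\big)^2+o(1)}{2\,\mathsf I_i}.$$

*In both cases, if $x_1>1$ and $x_2>1$, then $\Delta=0$ for all but finitely many channels in the sequence.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix C.

Different schemes attain the two limits. In (a), each transmitter selects a codeword correlated with its last block of feedback, so the other receiver can predict part of its interference.

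In (b), both transmitters reduce their private power by a constant factor, at a sum-rate cost of order $1/\mathrm{INR}$. The freed power carries a message that the other transmitter decodes below its feedback noise level, at a rate of order $\mathrm{INR}/\sigma^2$. The linear deterministic model discards signals below the noise level and therefore misses this gain.

### B. Achievability and Impossibility at Finite SNR

**Theorem 2.** *The gain is positive in each of the following cases:*

*(i) for some $i$, $\ \sigma_i^2<\dfrac{\mathsf I_1\mathsf I_2\,\mathsf S_j}{\mathsf N_j(\mathsf N_j+\mathsf S_j)}$;*

*(ii) the channel is symmetric, $\sigma^2<\mathsf I^2-1$, and $\mathsf N\mathsf S>2(\mathsf N+\mathsf S)$.*

**Theorem 3.** *If $\delta\le1/20$ and $\sigma_1^2,\sigma_2^2\ge17\,\mathsf I^2$, then $\Delta=0$.*

These theorems are proved in Appendices A and C, respectively. For a symmetric channel, let $\sigma_*=\inf\{\sigma:\Delta=0\}$. The *critical feedback SNR* is the value of (1) at $\sigma_*$.

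**Corollary 1 (Critical Feedback SNR).** *In a symmetric channel with $\delta\le1/20$,*

$$\tfrac25\,\mathrm{INR}^2\le\sigma_*^2\le17\,\mathrm{INR}^2.$$

*If $\delta\to0$ and INR tends to $0$ or to $\infty$, then $\sigma_*/\mathrm{INR}\to1$. In particular, if $\mathrm{SNR}\to\infty$ and $\mathrm{INR}=\mathrm{SNR}^{a}$ with fixed $a\in(-1,\frac13)\setminus\{0\}$, the critical feedback SNR is $(1+o(1))\,\mathrm{SNR}^{1-2a}$.*

*Proof.* The upper bound is Theorem 3. Since $\mathsf S/(\mathsf N+\mathsf S)>0.99$, the lower bound follows from Theorem 2(i) when $\mathsf I\le4/3$ and from Theorem 2(ii) otherwise. The limit follows from Theorem 1 and monotonicity in $\sigma$. ∎

### C. Nash Region

**Corollary 2.** *For every channel and every $\eta>0$,*

$$(L_1,L_2)\in\mathcal N_\eta\subseteq\{R_1\ge L_1-\eta,\ R_2\ge L_2-\eta,\ R_1+R_2\le L_1+L_2+\Delta\}.$$

*Thus, wherever Theorem 1 or Theorem 3 gives $\Delta=0$, the set $\bigcap_{\eta>0}\mathcal N_\eta$ is the single point $(L_1,L_2)$, and this point achieves the sum-capacity.*

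*Proof.* The lower bounds follow the argument of [6], [7]. Against any configuration, pair $i$ can draw an i.i.d. Gaussian codebook from $\Omega_i$. By causality, $X_{i,t}$ is uncorrelated with $U_{i,t}$, whose average power is at most $\mathsf N_i$. The law of large numbers applies across the opponent's blocks, and the unsent codewords are independent of the output. Nearest-neighbor decoding [18] therefore achieves every rate below $L_i$. The sum-rate bound is Definition 1.

If both pairs use such codebooks, each faces a memoryless Gaussian channel, whose capacity $L_i$ is not increased by feedback. By Fano's inequality, rates just below $(L_1,L_2)$ then form an $\eta$-NE for all small $\epsilon_0$. ∎

## V. Conclusions

For weak interference at high SNR, the point at which noisy feedback starts to increase the sum-capacity has been determined asymptotically for small and for large INR, along with the leading term of the increase. At fixed INR, the symmetric threshold is determined here only to within a constant factor. Its exact value at fixed INR, and its behavior when $\delta$ is not small, are not settled by this paper.

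## Appendix A: Achievability

### A. Codewords correlated with the feedback

The first scheme is a block-Markov form of Gelfand–Pinsker coding [19].

**Lemma 1.** *Consider $K$ scalar channel uses with unit feedback delay. Let $X_{i,k}$ equal $C_{i,k}$ plus a linear function of $(X_i^{k-1},V_i^{k-1})$, where the $C_{i,k}$ are independent centered Gaussian variables and $\mathbb EX_{i,k}^2\le1$. Suppose that every*

$$R_{i,k}=h(C_{i,k})-h(X_{i,k}|Y_i^K,X_i^{k-1})$$

*is positive. Then $C_\Sigma\ge R_1+R_2$, where*

$$KR_i=\sum_kR_{i,k}=h(Y_i^K)+h(C_i^K)-h(X_i^K,U_i^K).\tag{2}$$

*Proof.* The conditional Poisson matching lemma [20] states the following. A single Poisson process selects, for every law $P$ dominated by a fixed measure, a point $\xi_P\sim P$. Let $S$ be independent of the process, let $\xi=\xi_{P(\cdot|S)}$, and let $T$ be independent of the process given $(S,\xi)$. Then

$$\Pr[\xi_{Q(\cdot|T)}\ne\xi]\le\mathbb E\min\Big\{1,\frac{dP(\cdot|S)}{dQ(\cdot|T)}(\xi)\Big\}.$$

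Replace each scalar use by a block of length $n$, with fixed idle gaps to absorb the delay. For each block, include in $\Omega_i$ an independent process on (message, codeword) pairs.

The encoder takes $P$ to be the point mass at its message times the $n$-fold conditional law of $X_{i,k}$ given its past. The $n$ coordinates are then independent copies of the scalar model. The decoder proceeds in the order $k=1,\dots,K$. It takes $Q$ to be the uniform message law times the $n$-fold conditional law of $X_{i,k}$ given $(Y_i^K,X_i^{k-1})$.

For a message of rate $R$, $n^{-1}\ln(dP/dQ)\to R-R_{i,k}$ in probability. Every $R<R_{i,k}$ is therefore decoded reliably. ∎

**Proof of Theorem 2(i).** Take $K=2$. Let $X_{i,1},X_{j,1},X_{j,2}$ be independent standard Gaussian variables, and let

$$X_{i,2}=C+\mu\big(V_{i,1}-\mathsf N_iX_{i,1}/\sqrt{\mathsf S_i}\big).$$

Choose $\operatorname{Var}C=1-O(\mu^2)$ to give unit power. Lemma 1 applies for small $\mu$. The outputs $Y_{i,1}$ and $Y_{i,2}$ are uncorrelated, and $\operatorname{Var}(U_{j,2}|X_{j,1})=\mathsf N_j-\mu^2\mathsf I_1\mathsf I_2$. Hence

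$$2R_i\ge2L_i-\tfrac12\ln\Big(1+\frac{\mu^2\sigma_i^2}{\operatorname{Var}C}\Big),\qquad 2R_j\ge L_j+\tfrac12\ln\Big(1+\frac{\mathsf S_j}{\mathsf N_j-\mu^2\mathsf I_1\mathsf I_2}\Big).$$

Under (i), the sum of the right-hand sides has positive derivative in $\mu^2$ at zero. ∎

**Lower bound in Theorem 1(a).** Put

$$g_i=\sqrt{\mathsf I_i},\quad g=\sqrt{\mathsf I},\quad \theta_i=\mathsf S_i^{-1/2}=o(g),\quad \mu_i=\sqrt{(1-x_i)^+},\quad \zeta=\mu_1\mu_2g_1g_2.$$

Use the recursion

$$X_{i,k}=C_{i,k}+\mu_iV_{i,k-1}-\mu_i\theta_iX_{i,k-1}-\zeta X_{i,k-2}.$$

Let $z$ denote the delay operator and let $P_i=1+\mu_i\theta_iz+\zeta z^2$. The recursion is stable for small $g$, and its stationary solution is

$$X_i=\frac{P_jE_i+\mu_ig_izE_j}{P_1P_2-\zeta z^2},\qquad E_i=C_i+\mu_iz(Z_i+F_i).$$

The processes $E_1,E_2$ are white and independent. Unit input powers are obtained with $\operatorname{Var}E_i=1+O(g^2)$, so $\operatorname{Var}C_i=1-\mu_i^2+o(1)$. Expanding the spectra uniformly on $|z|=1$ gives

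$$\begin{aligned}
S_{X_i}&=1-2\mu_i\theta_i\operatorname{Re}z+o(g^2),\\
S_{X_jX_i}&=\mu_jg_jz+\mu_ig_i\bar z+o(g^2),\\
S_{X_iU_i}&=\mu_iz+o(g).
\end{aligned}$$

It follows that

$$S_{Y_i}/\mathsf S_i=S_{X_i}+2\theta_i\operatorname{Re}S_{X_iU_i}+\theta_i^2S_{U_i}=1+o(g^2).$$

Also $\mathbb E[X_{1,k}X_{2,k}]=o(g^2)$, so $\operatorname{Var}Y_{i,k}=(\mathsf S_i+\mathsf N_i)(1+o(g^4))$. The entropy rate of $Y_i$ is therefore $\frac12\ln2\pi e(\mathsf S_i+\mathsf N_i)+o(g^4)$. Moreover,

$$\begin{aligned}
\operatorname{Var}(X_{i,k}|X_i^{k-1},U_i^{k-1})&\le\operatorname{Var}C_i+\mu_i^2\sigma_i^2,\\
\operatorname{Var}(U_{i,k}|X_{i,k-1})&=\mathsf N_i-\mu_j^2\mathsf I_1\mathsf I_2+o(g^4).
\end{aligned}$$

Now start the recursion from zero. This lowers the input variances. It changes the covariance matrices in (2) by matrices of bounded rank, while their eigenvalues stay in a compact subset of $(0,\infty)$ independent of $K$. The normalized entropies thus have the same limits as $K\to\infty$. Each $R_{i,k}$ is at least $\frac12\ln(\mathsf S_i\operatorname{Var}C_i/\mathsf N_i)>0$. Lemma 1 yields

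$$\Delta\ge\sum_i\frac{\mu_i^2}{2}\Big(\mathsf I_1\mathsf I_2-\frac{\sigma_i^2}{1-\mu_i^2}\Big)+o(g^4),$$

where terms with $\mu_i=0$ are zero. This is the claimed bound. ∎

### B. Decoding the feedback

The second scheme uses block-Markov superposition [21], as in [3], [4]. Fix $v_1,v_2\in(0,1)$. In block $k$, transmitter $j$ sends

$$\sqrt{1-v_j}\;C_j(m_{j,k},m_{i,k-1})+\sqrt{v_j}\;C_j'(m'_{j,k}),$$

using independent standard Gaussian codebooks. The common message $m_{j,k}$ has rate $R_j^0$, and $m'_{j,k}$ is private. The last block carries no new common messages.

Transmitter $i$ knows $m_{i,k-1}$, so it decodes $m_{j,k}$ if the first condition below holds. Receiver $j$ decodes both indices of $C_j$, treating all other signals as noise, if the second holds:

$$R_j^0<\tfrac12\ln\frac{\mathsf N_i+\sigma_i^2}{1+\sigma_i^2+v_j\mathsf I_i},\qquad R_1^0+R_2^0<\tfrac12\ln\frac{\mathsf S_j+\mathsf N_j}{v_j\mathsf S_j+\mathsf N_j}.\tag{3}$$

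If $\sigma_i=\infty$, take $R_j^0=0$. After the last block, each receiver knows all common messages. It removes $C_1$ and $C_2$ and decodes its private messages. As the number of blocks grows,

$$C_\Sigma\ge\sum_j\Big[R_j^0+\tfrac12\ln\Big(1+\frac{v_j\mathsf S_j}{1+v_i\mathsf I_j}\Big)\Big].\tag{4}$$

**Proof of Theorem 2(ii).** With $v_1=v_2=v$, (4) implies $\Delta\ge2R^0-\ln\frac{1+v\mathsf I}{v\mathsf N}$. Under (3), as $v\uparrow1$, this bound can be made equal to

$$(1-v)\Big[\min\Big\{\frac{\mathsf I}{\mathsf N+\sigma^2},\frac{\mathsf S}{2(\mathsf N+\mathsf S)}\Big\}-\frac1{\mathsf N}+o(1)\Big].$$

This is positive under (ii). ∎

**Lower bound in Theorem 1(b).** The first condition in (3) permits $R_j^0=((1-v_j)/x_i^2+o(1))/(2\mathsf I_i)$. The second then holds eventually. The private rates in (4), minus $L_1+L_2$, sum to

$$-\sum_i\tfrac12\ln\frac{1+v_j\mathsf I_i}{v_j\mathsf N_i}+o(\mathsf I^{-2}).$$

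Therefore

$$\Delta\ge\sum_i\frac{(1-v_j)(x_i^{-2}-v_j^{-1})+o(1)}{2\,\mathsf I_i}.$$

Take $v_j=x_i$ if $x_i<1$, and let $v_j\uparrow1$ otherwise. ∎

## Appendix B: Three Inequalities

Each real random vector $X$ below has finite second moment and is assigned a *reference variance* $v$. Write

$$D(X|C)=\mathbb E\,D\big(P_{X|C}\,\|\,\mathcal N(0,v\,\mathrm{Id})\big).$$

Unless stated otherwise, a pair has the product reference law, and a linear image has the image reference law. The chain rule and data processing apply, and additional conditioning cannot decrease $D$. The following standard facts are used.

- **Mean bound.** $\mathbb E\|\mathbb E[X|C]\|^2\le2vD(X|C)$.
- **Contraction.** If $Z\sim\mathcal N(0,v'\mathrm{Id})$ is independent of $(X,C)$, then $D(X+Z|C)\le\frac v{v+v'}D(X|C)$. This follows from the entropy power inequality [22].
- **Talagrand's inequality [23].** $X$ can be coupled with $Z\sim\mathcal N(0,v\,\mathrm{Id})$ so that $\mathbb E\|X-Z\|^2\le2vD(X)$.
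- **De Bruijn's identity [22], [24].** Let $v=1$ and $X_\tau=e^{-\tau}X+\sqrt{1-e^{-2\tau}}Z$, with $Z$ an independent standard Gaussian. Let $\rho_\tau$ be the *relative score* of $X_\tau$ given $C$, that is, the gradient of the logarithm of its conditional density relative to the reference law. Then $D(X|C)=\int_0^\infty\mathbb E\|\rho_\tau\|^2d\tau$.
- **Stam's inequality [22].** If, in addition, $X$ is scalar and $\mathbb EX^2=1$, then $D(X_\tau|C)\le\frac12\ln(1+\mathbb E\rho_\tau^2)$.

Define

$$\chi(z)=\tfrac12(1-e^{-2z}),\qquad \mathrm{kl}(\lambda,\gamma)=\lambda\ln\frac\lambda\gamma+(1-\lambda)\ln\frac{1-\lambda}{1-\gamma}.$$

On $[0,\infty)$, $\chi$ is increasing and 1-Lipschitz, and $\chi(z)\le z$.

**Lemma 2.** *Let $F\sim\mathcal N(0,1)$ be independent of $(U,P)$, let $\mathbb EU^2=1$, and let $V=\sqrt\gamma\,U+\sqrt{1-\gamma}\,F$ with $\gamma\in(0,1)$. All reference variances are one. Let $Q$ be any random variable with $D(U,F|Q,P)<\infty$. For $\lambda\in(0,1)$, put*

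$$\Gamma_\lambda=I(U,F;Q|P)+\lambda D(U|P)-D(V|Q,P)+\tfrac12\mathrm{kl}(\lambda,\gamma),$$

*and put $M=\chi(I(F;Q|U,P))$. Then $\Gamma_\lambda\ge0$ and*

$$\sqrt{(1-\lambda)I(U;Q|P)}\le\sqrt{\lambda M}+\sqrt{\Gamma_\lambda}.\tag{5}$$

*Moreover, for all $\kappa\ge2\gamma M/(1-\gamma)$ and $\theta\in(0,1]$,*

$$I(U;Q|P)\le\tfrac12\ln(1+\kappa)+3\theta\kappa+\frac3{\theta^2}\Big(\frac{\Gamma_\gamma}{1-\gamma}+D(U|P)\Big).\tag{6}$$

*Proof.* The argument refines Stam's proof of the entropy power inequality. Let $w=(1-\gamma)/(1-\lambda)$, $U'=\sqrt{\gamma/\lambda}\,U$, and $F'=\sqrt w\,F$, still with reference variances one. Then $V=\sqrt\lambda\,U'+\sqrt{1-\lambda}\,F'$, and

$$\lambda D(U'|P)+(1-\lambda)D(F')=\lambda D(U|P)+\tfrac12\mathrm{kl}(\lambda,\gamma).$$

Let $(U_\tau,F_\tau)$ be the evolution of $(U',F')$ in de Bruijn's identity. Denote its relative score given $P$ by $(\rho_U,\rho_F)$, and given $(Q,P)$ by $(\rho_U+\xi_U,\rho_F+\xi_F)$.

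The variables $\xi_U,\xi_F$ have zero mean given $(U_\tau,F_\tau,P)$, so they are orthogonal to $\rho_U,\rho_F$. Also $\mathbb E[\rho_U\rho_F]=0$, because $\rho_F$ is centered and independent of $\rho_U$. In particular,

$$\int_0^\infty\mathbb E(\xi_U^2+\xi_F^2)\,d\tau=I(U,F;Q|P).$$

The relative score of $V_\tau=\sqrt\lambda\,U_\tau+\sqrt{1-\lambda}\,F_\tau$ given $(Q,P)$ is a conditional expectation of $\sqrt\lambda(\rho_U+\xi_U)+\sqrt{1-\lambda}(\rho_F+\xi_F)$. Hence

$$D(V|Q,P)\le\lambda D(U'|P)+(1-\lambda)D(F')+\int_0^\infty\mathbb E\big(\sqrt\lambda\,\xi_U+\sqrt{1-\lambda}\,\xi_F\big)^2d\tau.$$

Set $\omega(\tau)=\mathbb E(\sqrt{1-\lambda}\,\xi_U-\sqrt\lambda\,\xi_F)^2$. The last three displays give $\int_0^\infty\omega\le\Gamma_\lambda$.

Let a bar denote conditional expectation given $(U_\tau,Q,P)$. The relative score of $U_\tau$ given $(Q,P)$ is $\rho_U+\bar\xi_U$, so

$$I(U_\tau;Q|P)=\int_\tau^\infty\mathbb E\bar\xi_U^2.$$

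Let $w_\tau=1+e^{-2\tau}(w-1)$ be the variance of $F_\tau$. The ordinary score of $F_\tau$ given $(U_\tau,Q,P)$ is $\xi_F-F_\tau/w_\tau$, and it has conditional mean zero. Thus $\bar\xi_F=e^{-\tau}\sqrt w\,\bar F/w_\tau$. The maximum entropy bound gives $\mathbb E\bar F^2\le\mathbb E(\mathbb E[F|U,Q,P])^2\le2M$. By the triangle inequality,

$$\sqrt{(1-\lambda)\mathbb E\bar\xi_U^2}\le\sqrt{2\lambda M\,we^{-2\tau}/w_\tau^2}+\sqrt{\omega(\tau)}.\tag{7}$$

Since $\int_0^\infty2we^{-2\tau}w_\tau^{-2}d\tau=1$, Minkowski's inequality proves (5).

For (6), take $\lambda=\gamma$, so that $w=1$. By (7),

$$\mathbb E\bar\xi_U^2\le(1+\theta)\kappa+\frac{2\,\omega(\tau)}{\theta(1-\gamma)}.$$

For every $\tau\in(0,\theta]$, Stam's inequality gives

$$I(U;Q|P)\le\int_0^\theta\mathbb E\bar\xi_U^2+\tfrac12\ln\big(1+\mathbb E\rho_U^2+\mathbb E\bar\xi_U^2\big),$$

where the last term is evaluated at $\tau$. Insert the preceding bound, use $\ln(1+\kappa+z)\le\ln(1+\kappa)+z$ for $z\ge0$, and average over $\tau\in(0,\theta]$. Since $\int_0^\infty\mathbb E\rho_U^2=D(U|P)$, this gives (6). ∎

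The next lemma exchanges one non-Gaussian noise for another. It is related to the regularization inequality of [25] and to the use of transportation inequalities for the GIC in [26].

**Lemma 3.** *Let $A,E,E'$ be arbitrarily dependent vectors. Let $E$ and $E'$ have reference variances $v<v'$ with $v/(v'-v)\le\varepsilon\le1$. Then*

$$D(A+E')\le D(A+E)+3D(E'|A)+3\varepsilon D(E|A).$$

*Proof.* Write $E'=E_1+E_2$, where $E_1$ is $(v/v')E'$ plus independent Gaussian noise of variance $v(1-v/v')$. With reference variances $v$ and $v'-v$,

$$D(E_1|A)+D(E_2|A,E_1)=D(E'|A).$$

The claim involves only the laws of $(A,E)$ and $(A,E')$. Given $A$, Talagrand's inequality allows $E$ to be coupled with $E_1$ so that

$$\sqrt{\mathbb E\|E_1-E\|^2}\le\sqrt{2vD(E_1|A)}+\sqrt{2vD(E|A)}.$$

Choose $E$ independent of $E_2$ given $(A,E_1)$. Assign reference variance $v'-v$ to $E'-E=E_2+(E_1-E)$. Data processing and the chain rule give

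$$D(A+E')\le D(A+E)+D(E'-E|A,E_1,E).$$

Expanding the square in the Gaussian density and using the mean bound, the last term is at most

$$\Big(\sqrt{D(E_2|A,E_1)}+\sqrt{\varepsilon D(E_1|A)}+\sqrt{\varepsilon D(E|A)}\Big)^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

The last lemma adapts the relation between information and estimation [27] to noise that may depend on the signal.

**Lemma 4.** *If $Y=H+U$ is scalar and $U$ has reference variance $v$, then*

$$\mathbb E\operatorname{Var}(H|Y,P)\le4v\big(I(H;Y|P)+D(U|H,P)\big).$$

*Proof.* Scale so that $v=1$, and fix the value of $P$. For $y>1$, let $U_y$ be $U$ plus independent $\mathcal N(0,y-1)$ noise, and let $Y_y=H+U_y$. Write the ordinary score of $U_y$ given $H$ as $\rho_y-U_y/y$. Its conditional mean given $Y_y$ is the score of $Y_y$. De Bruijn's identity, in its heat-flow form, gives

$$\int_1^\infty\mathbb E\rho_y^2\,dy\le2D(U|H),\qquad\int_1^\infty\mathbb E\operatorname{Var}(\rho_y-U_y/y\,|\,Y_y)\,dy\le2I(H;Y).$$

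For each $y$,

$$\mathbb E\operatorname{Var}(H|Y)\le\mathbb E\operatorname{Var}(U_y|Y_y)\le2y^2\big(\mathbb E\rho_y^2+\mathbb E\operatorname{Var}(\rho_y-U_y/y\,|\,Y_y)\big).$$

Divide by $y^2$ and integrate over $(1,\infty)$. ∎

## Appendix C: Converse

### A. Setting

By monotonicity, assume that $\sigma_1,\sigma_2<\infty$ and that the feedback delay is one. Consider $n$ channel uses, and let $W_i$ contain all messages and randomness of pair $i$. Appending one channel use with suitable deterministic inputs, similarly to [12], makes both power constraints tight and has a vanishing effect on the rates. Thus assume $\mathbb E\|X_i\|^2=n$.

From now on, information quantities of length-$n$ vectors are divided by $n$, and $\langle\cdot\rangle$ denotes the average over $t=1,\dots,n$. By Fano's inequality, it suffices to bound

$$\Delta_n=\sum_i\big(I(W_i;Y_i)-L_i\big)$$

uniformly in $n$ and in the encoders.

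Let $\delta\le1/20$. The argument remains valid if $\delta$ is replaced by any larger number not exceeding $1/20$. Define

$$\alpha=\frac{\mathsf I}{1+\mathsf I},\quad\bar\alpha=1-\alpha,\quad\nu=\bar\alpha\delta,\quad\varepsilon=\alpha\nu,\quad a=1+\nu,\quad b=1+2\nu+\varepsilon\nu,$$

$$\alpha_i=\frac{\mathsf I_i}{\mathsf N_i},\quad s_i=\frac{\sigma_i^2}{\mathsf N_i},\quad p_i=\frac1{\alpha_i},\quad q_i=(1+s_i)p_i,\quad r_i=\frac b{p_i},\quad\gamma_i=\frac{p_i}{q_i}.$$

Then $1<a<b<p_i<q_i$, and the definition of $\delta$ gives

$$\mathsf N_i/\mathsf S_i\le\varepsilon\nu,\qquad\mathsf I_i/\mathsf S_i\le\varepsilon^2.\tag{8}$$

Realize the noises through independent standard Brownian motions $\Xi_i(y)\in\mathbb R^n$, $y\in[1,q_i]$, with $\Xi_i(1)=0$:

$$G_i(y)=X_j+\Xi_i(y),\qquad U_i=\sqrt{\mathsf I_i}\,G_i(p_i),\qquad V_i=\sqrt{\mathsf I_i}\,G_i(q_i).$$

Causality gives $\mathbb E\|G_i(y)\|^2=ny$. Introduce two auxiliary observations of $X_i$:

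$$A_i=G_j(a),\qquad B_i=G_j(b),\qquad O_i=(A_i,B_i).$$

The reference law of any variable is its law under independent standard Gaussian inputs without feedback. Define

$$\varphi_i(y)=\big\langle D(G_{i,t}(y)\,|\,G_i^{t-1}(y),B_i^{t-1})\big\rangle\quad(y>1),$$

$$\psi_i(y)=\big\langle I(G_i^{t-1}(y);O_{i,t}\,|\,O_i^{t-1})\big\rangle\quad(y\ge1).$$

The proof tracks the following finite, non-negative quantities:

$$d_i=\varphi_i(b),\quad u_i=\varphi_i(p_i),\quad\iota_i=\psi_i(b),\quad\Psi_i=\psi_i(p_i),\quad J_i=I(F_i;Y_i,O_i|W_i).$$

Here $u_i$ measures the benefit of predictable interference, and $J_i$ measures the cost of letting feedback noise into the input. The symbols $d,u,\iota,\Psi,J$ denote the sums over $i$. Also, $D_B=D(B_1)+D(B_2)$ and $D_Y=D(Y_1)+D(Y_2)$.

### B. Cutting the feedback loop

Fix $i$ and $y$, and drop the index $i$ from $G,B,O,\varphi,\psi$. Divide the randomness into two independent parts:

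- $W_j$, the path $\Xi_i$ up to level $y$, and the increments of $\Xi_j$ beyond level $b$;
- $W_i$, the path $\Xi_j$ up to level $b$, and the increments of $\Xi_i$ beyond level $y$.

The symbol $G_t(y)$ is a function of the first part and $B^{t-1}$. The symbol $O_t$ is a function of the second part and $G^{t-1}(y)$. By induction on $t$, the two parts are independent given $(G^t(y),B^t)$, and also given $(G^t(y),O^t)$. This *cut property* is the usual conditional independence in interactive communication, as in [28].

For $y<y'$, it implies

$$D(G(y)|O)=\varphi(y)+\psi(y),\tag{9}$$

$$D(G(y')-G(y)\,|\,G(y),O)=\psi(y')-\psi(y),\tag{10}$$

$$D\big(G(y)-\tfrac y{y'}G(y')\,\big|\,G(y'),O\big)=\varphi(y)-\varphi(y'),\tag{11}$$

with $y>1$ in (9) and (11).

For (9), expand $h(G(y),O)-h(O)$ in time order. Given their joint past, $G_t(y)$ and $O_t$ are independent, and the law of $G_t(y)$ depends only on $(G^{t-1}(y),B^{t-1})$.

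For (10), put $E=G(y')-G(y)$. The left side is $I(E;G(y),O)$. By the cut at $y$, this equals $\langle I(E^{t-1};O_t|G^{t-1}(y),O^{t-1})\rangle$. By the cut at $y'$, this equals $\psi(y')-\psi(y)$.

Identity (11) follows by expanding $D(G(y),G(y')|O)$ in its two orders.

The encoders depend on $\Xi_i$ only through its endpoint. Consequently, the Brownian bridge between two levels is independent of $O$ and of the values of $G$ at those levels. Apply contraction to (10) with levels $1<b<p_i$, and to (11) with levels $b<p_i<q_i$. This gives

$$\psi_i(b)-\psi_i(1)\le\frac{b-1}{p_i-1}\Psi_i\le(b-1)\mathsf I\,\Psi_i,\tag{12}$$

$$u_i-\varphi_i(q_i)\le\frac{b(q_i-p_i)}{p_i(q_i-b)}d_i\le\frac{(1-\gamma_i)r_i}{1-r_i}d_i.\tag{13}$$

The cut at $b$ gives $D(B_1,B_2)=d_1+d_2$. By (9), $D(B_i|B_j)\le D(B_i|O_j)=d_j+\iota_j$. Hence

$$d_i\le D(B_j)+\iota_j.\tag{14}$$

The same cut makes $B_{1,t}$ and $B_{2,t}$ independent given their joint past. Since $\mathbb E[X_{1,t}X_{2,t}]=\mathbb E[B_{1,t}B_{2,t}]$, the mean bound gives

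$$\big|\langle\mathbb E[X_{1,t}X_{2,t}]\rangle\big|\le b\,d.\tag{15}$$

### C. A bound on the sum-rate

**Lemma 5.** *For every $c\in[0,1]$,*

$$\Delta_n\le-cD_B+(1+5\varepsilon)u-(1-2\varepsilon)J+2\varepsilon bd+3c\big((b-1)\mathsf I+\varepsilon\big)\Psi.\tag{16}$$

*Proof.* Let $h_0=\frac12\ln2\pi e\nu+\frac12\ln2\pi e(b-a)$. The input $X_{i,t}$ is determined by $(W_i,F_i^{t-1},Y_i^{t-1})$. The cut at $p_i$ therefore gives

$$h(Y_i,O_i|W_i)=J_i+h(Y_i,O_i|W_i,F_i)=J_i+\tfrac12\ln2\pi e\mathsf N_i-u_i+h_0.$$

The noise $A_{i,t}-X_{i,t}$ is independent of $(X_{i,t},Y_i^t,W_i)$. The maximum entropy bound thus gives

$$h(O_i|Y_i,W_i)\le h_0+\frac1{2\nu}\big\langle\mathbb E\operatorname{Var}(X_{i,t}|Y_i^t,W_i)\big\rangle.$$

Apply Lemma 4 with $H=\sqrt{\mathsf S_i}X_{i,t}$ and $P=(Y_i^{t-1},W_i)$. The information terms average to at most $I(F_i;Y_i|W_i)\le J_i$. By the cut at $p_i$, the divergence terms average to at most $u_i$. By (8),

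$$h(O_i|Y_i,W_i)\le h_0+2\varepsilon(J_i+u_i).$$

Next,

$$h(Y_i)=\tfrac12\ln2\pi e(\mathsf S_i+\mathsf N_i)-D(Y_i)+\frac{\sqrt{\mathsf S_i\mathsf I_i}}{\mathsf S_i+\mathsf N_i}\langle\mathbb E[X_{1,t}X_{2,t}]\rangle.$$

Use $h(Y_i|W_i)=h(Y_i,O_i|W_i)-h(O_i|Y_i,W_i)$ together with (8) and (15). The result is

$$\Delta_n\le-D_Y+(1+2\varepsilon)u-(1-2\varepsilon)J+2\varepsilon bd.\tag{17}$$

Now apply Lemma 3 with $A=A_i$, $E=U_i/\sqrt{\mathsf S_i}$, and $E'=B_i-A_i$. Its hypothesis follows from (8). Since $A+E=Y_i/\sqrt{\mathsf S_i}+(A_i-X_i)$,

$$D(A+E)\le D(Y_i)+D(A_i-X_i|X_i,U_i,O_j)=D(Y_i)+\psi_j(a)-\psi_j(1).$$

The equality uses the cut of link $j$ at level 1 to remove $U_i$, followed by (10). Also, (9) and (10) give $D(E|A)\le u_i+\Psi_i$ and $D(E'|A)\le\psi_j(b)-\psi_j(a)$. Summing over $i$ and using (12),

$$D_B\le D_Y+3\varepsilon u+3\big((b-1)\mathsf I+\varepsilon\big)\Psi.$$

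Substitute this into (17), after replacing $-D_Y$ by $-cD_Y$. ∎

### D. Information flow through the feedback link

**Lemma 6.** *Let $\kappa_i=2J_i/s_i$. For all $\lambda\in(0,1)$ and $\theta\in(0,1]$,*

$$u_i\le\lambda d_i+\tfrac12\mathrm{kl}(\lambda,r_i),\quad\text{and in particular}\quad u_i\le r_id_i,\tag{18}$$

$$\sqrt{(1-r_i)\iota_i}\le\sqrt{r_i\,\chi(\Psi_i-\iota_i)}+\sqrt{r_id_i-u_i},\tag{19}$$

$$\sqrt{(1-\lambda)\Psi_i}\le\sqrt{\lambda J_i}+\sqrt{\lambda u_i+\tfrac12\mathrm{kl}(\lambda,\gamma_i)},\tag{20}$$

$$\Psi_i\le\tfrac12\ln(1+\kappa_i)+3\theta\kappa_i+\frac{6\,r_id_i}{\theta^2(1-r_i)}.\tag{21}$$

*Proof.* Fix $1<y<y'$, and let $t$ be uniform and independent of everything else. Apply Lemma 2 with $\gamma=y/y'$, $Q=O$, and

$$U=\frac{G_t(y)}{\sqrt y},\qquad F=\frac{G_t(y')-G_t(y)}{\sqrt{y'-y}},\qquad P=\big(t,G^{t-1}(y),G^{t-1}(y'),O^{t-1}\big).$$

By causality, $F$ is independent of $(U,P)$. The cut at $y$ gives $D(U|P)=\varphi(y)$. The chain rule, (9), and (10) give

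$$\begin{aligned}
D(U,F|Q,P)&=\varphi(y)+\psi(y'),\\
D(U|Q,P)&\ge\varphi(y)+\psi(y),\\
D(V|Q,P)&\ge\varphi(y')+\psi(y').
\end{aligned}$$

Therefore

$$I(U;Q|P)\ge\psi(y),\qquad I(F;Q|U,P)\le\psi(y')-\psi(y),$$

$$0\le\Gamma_\lambda\le\lambda\varphi(y)-\varphi(y')+\tfrac12\mathrm{kl}(\lambda,\gamma).$$

For $(y,y')=(b,p_i)$, the last line is (18), and (5) with $\lambda=r_i$ gives (19).

For $(y,y')=(p_i,q_i)$, note that $U_i^t$ is a function of $(Y_i^t,F_i^{t-1},W_i)$. Hence

$$M\le I(F;Q|U,P)=\big\langle D(F_{i,t}|U_i^t,F_i^{t-1},O_i)\big\rangle\le D(F_i|Y_i,O_i,W_i)=J_i.$$

Now (5) gives (20). Inequality (6), together with (13) and (18), gives (21). ∎

### E. Proof of Theorem 3

Replace $\delta$ by $1/20$. Then $\varepsilon=\alpha\bar\alpha/20\le1/80$ and $b\le1+0.101\bar\alpha$. Put

$$r=\alpha b,\qquad\beta=\frac{2r}{1+r},\qquad\tilde d=d-u/r,\qquad m=\bar\alpha/2.$$

By (18), $\tilde d\ge0$. Square (19), using $\chi(z)\le z$ and $(z+z')^2\le2z^2+2z'^2$, and sum over $i$. Since $r_i\le r$,

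$$\iota\le\beta(\Psi+\tilde d).\tag{22}$$

With $\lambda=\gamma_i$, (20) gives

$$s_i\Psi_i\le(\sqrt{J_i}+\sqrt{u_i})^2\le(1+1/m)(J_i+mu_i).$$

Since $s_i\ge17\alpha^2/\bar\alpha$, it follows that $J+mu\ge\frac{17}3\alpha^2\Psi$. Thus

$$-(1-2\varepsilon)J\le mu-5.5\,\alpha^2\Psi.\tag{23}$$

Let $k=1+5\varepsilon+m$ and $c=kr+2\varepsilon b=r(k+\bar\alpha/10)$. Then

$$c\le\alpha(1+0.101\bar\alpha)(1+0.85\bar\alpha)\le\min\{1-\bar\alpha^3,\ 2.04\,\alpha\}.$$

In (16), substitute (23), the bound $D_B\ge d-\iota$ from (14), the identity $u=r(d-\tilde d)$, and (22). This gives

$$\Delta_n\le(c\beta-kr)\,\tilde d+\Big[c\big(\beta+3(b-1)\mathsf I+3\varepsilon\big)-5.5\,\alpha^2\Big]\Psi.$$

The first coefficient equals $r\bar\alpha/10-c(1-\beta)$. It is negative, because $c\ge r$ and $1-\beta\ge(1-r)/2\ge0.44\bar\alpha$. The second coefficient is at most

$$\big[2.04\,(2.202+0.303+0.15)-5.5\big]\alpha^2<0.$$

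Hence $\Delta_n\le0$. ∎

### F. Upper bounds in Theorem 1

Reducing $\sigma_i$ cannot decrease $\Delta$, so assume $x_i\le2$. Every $o(\cdot)$ and $O(\cdot)$ below depends only on the channel sequence and on fixed constants. None depends on $n$ or on the encoders.

**Case (a).** Here $b\to1$, both $\varepsilon$ and $(b-1)\mathsf I$ are $o(\alpha)$, and $s_i=(x_i^2+o(1))\alpha_1\alpha_2$. Let $\kappa=\kappa_1+\kappa_2$. Take $c=2\alpha$ in (16), and use $u_i\le r_id_i$ and (14):

$$\Delta_n\le-\alpha D_B+\sum_i\Big(\alpha_j\iota_i-\frac{s_i\kappa_i}2\Big)+o(\alpha)d+o(\alpha^2)(\kappa+\Psi).\tag{24}$$

With $\theta=\alpha^{1/4}$, (21) becomes

$$\Psi_i\le\tfrac12\ln(1+\kappa_i)+o(1)(\kappa_i+d_i).\tag{25}$$

Inequality (19) implies

$$\iota_i\le\frac{r_i}{1-r_i}\Big[(1+\sqrt\alpha)\,\chi(\Psi_i)+(1+1/\sqrt\alpha)\,d_i\Big].$$

Since $\chi$ is increasing and 1-Lipschitz, (25) then gives

$$\iota_i\le\frac{\alpha_i}2\,\frac{\kappa_i}{1+\kappa_i}+o(\alpha)\kappa_i+o(1)d_i.\tag{26}$$

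By (14) and (26), eventually $d\le2D_B+O(\alpha)\kappa$. Substitute these bounds into (24). The coefficient of $D_B$ is $-\alpha+o(\alpha)$, which is eventually negative. Therefore

$$\Delta_n\le\frac{\alpha_1\alpha_2}2\sum_i\Big[\frac{\kappa_i}{1+\kappa_i}-\big(x_i^2+o(1)\big)\kappa_i\Big].$$

The supremum of $z/(1+z)-x^2z$ over $z\ge0$ is $((1-x)^+)^2$. Since $\alpha_i/\mathsf I_i\to1$, the upper bound follows. If $x_1,x_2>1$, both brackets are eventually non-positive for all $\kappa_i\ge0$, so $\Delta=0$.

**Case (b).** Here $\varepsilon$ and $b-1$ are $o(1/\mathsf I)$, and

$$1-r_i=\frac{1+o(1)}{\mathsf I_i},\qquad\gamma_i=\frac{1+o(1)}{x_i^2\,\mathsf I_i}.$$

Take $c=1$ in (16). By (10) and (14), $D_B\ge d-\iota\ge d-\Psi$. Since $u_i\le d_i$,

$$\Delta_n\le\sum_i\Big[u_i-d_i+o(1/\mathsf I)\,d_i+(1+o(1))\Psi_i-(1-o(1))J_i\Big].\tag{27}$$

Let $f(K)=K\ln K-K+1$. For fixed $K>0$ and $\gamma\to0$, $\mathrm{kl}(K\gamma,\gamma)=\gamma(f(K)+o(1))$.

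Fix $K_i>1/x_i$. Use (18) with $\lambda=1-K_i(1-r_i)$ and (20) with $\lambda=\gamma_i/K_i$. When squaring (20), give its two terms the weights $1+\gamma_i^{-1/2}$ and $1+\gamma_i^{1/2}$. This yields

$$u_i-d_i\le(1-r_i)\big(-K_id_i+\tfrac12f(K_i)+o(1)\big),$$

$$\Psi_i\le o(1)J_i+(1+o(1))\,\gamma_i\big(d_i/K_i+\tfrac12f(1/K_i)+o(1)\big).$$

After substitution into (27), the coefficient of $J_i$ is eventually negative. So is the coefficient of $d_i$, which equals $(x_i^{-2}K_i^{-1}-K_i+o(1))/\mathsf I_i$. Thus

$$\Delta_n\le\sum_i\frac{f(K_i)+x_i^{-2}f(1/K_i)+o(1)}{2\,\mathsf I_i}.$$

If $x_i\le1$, let $K_i\downarrow1/x_i$. Then $f(K_i)+x_i^{-2}f(1/K_i)\to(1/x_i-1)^2$.

If $x_i>1$, take $K_i=1$. Both $\mathrm{kl}$ terms then vanish identically, so the $i$-th summand of (27) is eventually non-positive. This proves the upper bound, and it gives $\Delta=0$ eventually when $x_1,x_2>1$. ∎

## References

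[1] V. Quintero, S. M. Perlaza, J.-M. Gorce, and H. V. Poor, "Approximate Nash region of the Gaussian interference channel with noisy output feedback," *Proc. IEEE Inf. Theory Workshop*, 2018.

[2] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[3] C. Suh and D. Tse, "Feedback capacity of the Gaussian interference channel to within 2 bits," *IEEE Trans. Inf. Theory*, 2011.

[4] S.-Q. Le, R. Tandon, M. Motani, and H. V. Poor, "Approximate capacity region for the symmetric Gaussian interference channel with noisy feedback," *IEEE Trans. Inf. Theory*, 2015.

[5] V. Quintero, S. M. Perlaza, I. Esnaola, and J.-M. Gorce, "Approximate capacity region of the two-user Gaussian interference channel with noisy channel-output feedback," *IEEE Trans. Inf. Theory*, 2018.

[6] R. Berry and D. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, 2011.

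[7] S. M. Perlaza, R. Tandon, H. V. Poor, and Z. Han, "Perfect output feedback in the two-user decentralized interference channel," *IEEE Trans. Inf. Theory*, 2015.

[8] V. Quintero, S. M. Perlaza, I. Esnaola, and J.-M. Gorce, "When does output feedback enlarge the capacity of the interference channel?" *IEEE Trans. Commun.*, 2018.

[9] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2009.

[10] A. Motahari and A. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2009.

[11] V. Annapureddy and V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, 2009.

[12] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

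[13] M. Gastpar and G. Kramer, "On noisy feedback for interference channels," *Proc. Asilomar Conf.*, 2006.

[14] R. Tandon and S. Ulukus, "Dependence balance based outer bounds for Gaussian networks with cooperation and feedback," *IEEE Trans. Inf. Theory*, 2011.

[15] A. Lapidoth and M. Wigger, "On the Gaussian MAC with imperfect feedback," arXiv:0902.0947, 2009.

[16] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran, and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765, 2020.

[17] T. Courtade, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, 2018.

[18] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, 1996.

[19] S. Gelfand and M. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[20] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

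[21] T. Cover and C. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, 1981.

[22] A. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[24] A. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, 1986.

[25] S. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, 2001.

[26] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[28] A. Hekstra and F. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.
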